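# GÂTEAUX DIFFERENTIABLE ERROR BOUNDS FOR ARBITRARY COMPACT SETS IN INFINITE-DIMENSIONAL SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** R. Zhang derived nonlinear error bounds from lower bounds on the norms of subgradients. For $C^1$ functions and for the Clarke subdifferential, the global linear form of this condition gives more: the solution set is a retract of the space. We show that no such improvement holds for the Gâteaux derivative, and hence none holds for the Michel–Penot subdifferential. Every nonempty compact subset of an infinite-dimensional separable Banach space is the zero set of a Lipschitz function that is comparable to the distance from the set and has a Gâteaux derivative of norm at least one at every point outside it. The same holds for nonempty closed subsets of closed subspaces of infinite codimension. For each of these sets, the known integral form of the error bound is optimal at every point. In particular, every nonempty Polish space is homeomorphic to the set of minimizers of a locally Lipschitz, everywhere Gâteaux differentiable Polyak–Łojasiewicz function on $\ell_2$.

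**Key words:** *nonlinear error bounds, Gâteaux derivative, Michel–Penot subdifferential, stationary sets, weak sharp minima, Polyak–Łojasiewicz inequality*

**Mathematics Subject Classification:** *49J52, 90C31, 46G05*

## 1 Introduction

Let $X$ be a real Banach space and $g:X\to\mathbb R_+$ a locally Lipschitz function. Suppose that the inequality $g(x)\le0$ has a nonempty solution set $C$. Let $\phi:\mathbb R_+\to\mathbb R_+$ be continuous, nondecreasing and positive on $(0,\infty)$.

**Definition 1.1.** *The function $g$ satisfies the $\phi$-criterion for a subdifferential $\partial$ if*
$$\|v\|_*\ge\phi(\mathrm d(x,C))\qquad\forall\,v\in\partial g(x),\ \forall\,x\notin C.\tag{1}$$

R. Zhang [18] proved that (1) implies $g(x)\ge\psi(\mathrm d(x,C))$ with $\psi(t)=\sup_{0<\gamma<1}(1-\gamma)t\phi(\gamma t)$, and applied this to inequalities, stationary sets and weak sharp minima. The Clarke, Michel–Penot and limiting subdifferentials are all admitted there, each in its appropriate setting. J.-N. Corvellec and V.V. Motreanu [9] (see also [3]) obtained the stronger bound
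$$g(x)\ge\Psi(\mathrm d(x,C)),\qquad\Psi(t):=\int_0^t\phi(s)\,ds,\tag{2}$$
whenever the strong slope of $g$ is at least $\phi(\mathrm d(\cdot,C))$ outside $C$. The strong slope dominates the norm of a Gâteaux derivative, so (2) applies to the functions studied below.

For some subdifferentials the conclusion can be improved in another way. If $\phi\equiv1$ and $\partial$ is the Clarke subdifferential, a pseudo-gradient flow as in K.-C. Chang [6] carries every point to $C$ continuously. Thus $C$ is a retract of $X$, so it is contractible and locally contractible. The same holds for $\phi(t)=t^\kappa$ when $g=O(\mathrm d(\cdot,C)^{\kappa+1})$, as one sees from $g^{1/(\kappa+1)}$.

In finite dimensions more is known. D. Cibotaru and F. Galaz-García [7] obtained mapping cylinder neighborhoods from gradient inequalities. N. Boumal, C. Criscitiello and Q. Rebjock [5] showed that the minimizer sets of $C^\infty$ globally Polyak–Łojasiewicz functions on Euclidean spaces are, up to diffeomorphism, exactly the contractible manifolds.

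In the opposite direction, G. Garrigos [13] observed that the squared Euclidean distance to any closed set satisfies the Polyak–Łojasiewicz inequality for the limiting subdifferential. This is the closest earlier result that we know. It depends on kinks: at the midpoint of a two-point set the limiting subgradients are two opposite vectors, and the Michel–Penot subdifferential contains $0$. There are also smooth approximations without critical points in infinite dimensions [2], but that theory gives no lower bound such as (1).

We ask whether the topological improvement holds for the remaining subdifferential on Zhang's list, that of Michel and Penot [17]. For a locally Lipschitz function it reduces to $\{g'(x)\}$ wherever the Gâteaux derivative exists. We show that the improvement fails in every infinite-dimensional separable space, even for Gâteaux differentiable functions, and that the solution set can be prescribed within the following class.

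**Definition 1.2.** *A set $T\subset X$ is thin if there is a closed subspace $Z$ of infinite codimension such that the image of $T$ in $X/Z$ is relatively compact.*

Subsets of such a subspace are thin, and so are compact sets when $\dim X=\infty$. Thin sets have empty interior. They remain thin if we take the convex hull or adjoin a compact set.

Throughout, $\mathbb B(x,R)$ is a closed ball, $[t]_+:=\max\{t,0\}$, and $\operatorname{haus}$ is the Hausdorff distance. We write $f'(x)$ for a Gâteaux derivative, $F^\circ(x;v)$ for the Clarke directional derivative [8], and $\Phi'(y;w)$ for the one-sided directional derivative of a convex function.

Section 2 contains the construction. Section 3 shows that two restrictions in it cannot simply be dropped. Section 4 treats nonlinear error bounds, Section 5 treats stationary sets and weak sharp minima, and Section 6 concludes.

## 2 Error Bounds with a Prescribed Solution Set

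**Theorem 2.1.** *Let $X$ be a separable Banach space, $T\subset X$ thin, $C\subset T$ nonempty and closed in $X$, and $\eta\in(0,1)$. There is an $M$-Lipschitz function $f:X\to\mathbb R_+$, with $M$ depending only on $\eta$, such that*

*(i) $f=0$ on $C$ and $f\ge\mathrm d(\cdot,C)$ on $X$;*

*(ii) $f$ is Gâteaux differentiable at every $x\notin C$, and $\|f'(x)\|_*\ge1$;*

*(iii) $f\le(1+\eta)\,\mathrm d(\cdot,C)$ on $T$.*

We need two lemmas. We also use the fact that a continuous function which is $M$-Lipschitz on a closed set and locally $M$-Lipschitz outside it is $M$-Lipschitz on $X$. To see this, split a segment at its first and last points in the set.

The first lemma combines the usual Gâteaux smoothing of separable spaces [12, 14] with control of the gradients as in [10].

**Lemma 2.2.** *Let $X$ be separable, $A\subset X$ nonempty and closed, $F:X\to\mathbb R$ an $M_0$-Lipschitz function, $\sigma\in\mathbb R$ and $\varepsilon>0$. Suppose that for each $x\notin A$ there is a unit vector $v$ with $F^\circ(x;v)<-\sigma$. Then there is an $(M_0+\varepsilon)$-Lipschitz function $f$, Gâteaux differentiable outside $A$ with $\|f'\|_*\ge\sigma-\varepsilon$ there, such that*
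$$|f-F|\le\varepsilon\min\{\mathrm d(\cdot,A),\mathrm d(\cdot,A)^2\}.\tag{3}$$

*Proof.* Let $(z_k)$ be dense in the unit sphere, and let $\xi_k$ be independent random variables with a smooth density supported in $[-1,1]$. For a Lipschitz function $H$ put
$$H_\delta(x):=\mathbb E\,H\Big(x+\delta\sum_{k\ge1}2^{-k}\xi_kz_k\Big).$$
Then $\operatorname{Lip}H_\delta\le\operatorname{Lip}H$ and $|H_\delta-H|\le\delta\operatorname{Lip}H$. Differentiating the density shows that $H_\delta$ has a continuous partial derivative along each $z_k$. Hence its directional derivative exists and is linear on the span of the $z_k$. By density and the Lipschitz property, $H_\delta$ is Gâteaux differentiable everywhere.

For $x\notin A$, let $R(x)$ be the supremum of the radii $R\le\mathrm d(x,A)$ for which some unit vector $v$ satisfies
$$F(x'+tv)\le F(x')-\sigma t\quad\text{whenever }t>0\text{ and }x',\,x'+tv\in\mathbb B(x,R).\tag{4}$$
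This function is positive and $1$-Lipschitz. Cover $X\setminus A$ by countably many open balls with centers $x_n$ and radii $R_n:=R(x_n)/4$.

By composing a smoothed norm with a cutoff, choose Lipschitz, Gâteaux differentiable functions $b_n:X\to[0,1]$ equal to $1$ on $\mathbb B(x_n,R_n)$ and to $0$ outside $\mathbb B(x_n,2R_n)$. The functions $\chi_n:=b_n\prod_{m<n}(1-b_m)$ form a locally finite partition of unity on $X\setminus A$. Choose $\delta_n<R_n$ with
$$\sup|F_{\delta_n}-F|\le\varepsilon\min\{R_n,\ R_n^2,\ 2^{-n}/(1+\operatorname{Lip}\chi_n)\}.$$
Put $f:=\sum_n\chi_nF_{\delta_n}$ outside $A$ and $f:=F$ on $A$. On the support of $\chi_n$ we have $\mathrm d(\cdot,A)\ge R(\cdot)\ge2R_n$, which gives (3). Outside $A$,
$$f'=\sum_n\chi_nF_{\delta_n}'+\sum_n(F_{\delta_n}-F)\chi_n',$$
and the last sum has norm at most $\varepsilon$. This gives the Lipschitz bound.

Given $x\notin A$, choose $v$ satisfying (4) with radius $3R(x)/4$. If $\chi_n(x)>0$, then $\delta_n<R(x)/2$, so $F_{\delta_n}'(x)v\le-\sigma$. Thus $f'(x)v\le-\sigma+\varepsilon$. □

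**Lemma 2.3.** *Let $Y$ be an infinite-dimensional separable Banach space, $K\subset Y$ nonempty, compact and convex, $\varepsilon>0$, and $(s_j)_{j\ge1}$ positive numbers. There are nonempty compact convex sets $K_s$, $s>0$, and a biorthogonal system $(e_{j,m},e^*_{j,m})$, $j\ge1$, $m\in\mathbb Z\cup\{\infty\}$, of vectors and functionals of norm one, such that*

*(a) $\operatorname{haus}(K_s,K)\le\varepsilon s$ and $\operatorname{haus}(K_s,K_{s'})\le\varepsilon|s-s'|$;*

*(b) $e^*_{j,m}$ vanishes on $K_s$ whenever $s\ge s_j$;*

*(c) $\sup_j|e^*_{j,m}(y)|\to0$ as $m\to-\infty$, for every $y\in Y$.*

*Proof.* For $n\in\mathbb Z$ choose a polytope $K_{2^n}$ within Hausdorff distance $\varepsilon2^{n-2}$ of $K$, using the same singleton for all large $n$. Interpolate linearly in $s$ between consecutive powers of $2$, using Minkowski sums. Comparing support functions gives (a). For each $j$, the sets $K_s$ with $s\ge s_j$ span a finite-dimensional space $E_j$.

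Enumerate the pairs $(j,m)$ and fix a dense sequence $(y_n)$ in $Y$. At the $n$th pair $(j,m)$, let $E$ be the span of $E_j$, of $y_1,\dots,y_n$, and of the vectors already chosen. Let $W$ be the common kernel of the functionals already chosen.

The Krein–Krasnosel'skii–Milman lemma [16, Lemma 2.c.8] states that if $E$ is finite-dimensional and $\dim W>\dim E$, then $W$ contains a unit vector at distance $1$ from $E$. Take this vector as $e_{j,m}$. By the Hahn–Banach theorem there is a functional $e^*_{j,m}$ of norm one that vanishes on $E$ and equals $1$ at $e_{j,m}$.

The system is biorthogonal and satisfies (b). In the order of enumeration the functionals tend to zero in the weak$^*$ topology, which gives (c). □

The idea of the construction is as follows. We start from a function that rises steeply away from a small set $\Sigma$, and cut into it narrow valleys which meet only along $\Sigma$. The floor of the $j$th valley descends toward a point $c_j\in C$. On approaching a point of $\Sigma$, one valley opens into a half-space and produces a large derivative. The others turn through ever new coordinates, so that no fixed direction detects them. Paths through infinitely many coordinates are a classical device; see for instance [4].

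*Proof of Theorem 2.1.* Put $\sigma:=(1+\eta)^{-1/2}$. Fix $\theta\in(\max\{\sigma,3/4\},1)$ and then $L\ge300$ such that
$$\theta-10^4/L>\sigma(1+4/L).\tag{5}$$
The number $\varepsilon>0$ will be sufficiently small in terms of $\eta$. All constants in $O(\cdot)$ depend only on $\eta$.

**Step 1. Definition of an auxiliary function $F$.** Let $Z$ be a subspace as in Definition 1.2 and $\pi:X\to Y:=X/Z$ the quotient map. The closed convex hull $K$ of $\pi(T)$ is compact. Write $d:=\mathrm d(\cdot,C)$.

Lemma 2.2, applied to $d$ with $A=C$ and with $-2$ in place of $\sigma$, gives a $2$-Lipschitz function $\rho$, Gâteaux differentiable outside $C$, with $|\rho-d|\le\varepsilon d$. Let $(c_j,s_j)$ be a dense sequence in $C\times(0,\infty)$, and put
$$p_j(x):=\theta\|x-c_j\|+s_j,\qquad a_j:=\rho-p_j.$$
Each $a_j$ is $3$-Lipschitz. For every $x\notin C$ some $a_j(x)$ is positive, and
$$a_j(x)>0\ \Longrightarrow\ s_j<\rho(x)/3.\tag{6}$$

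Apply Lemma 2.3 and abbreviate $e_j:=e_{j,\infty}$ and $e_j^*:=e^*_{j,\infty}$. For $x\notin C$ put
$$r(x):=\mathrm d(\pi x,K_{\rho(x)}).$$
Then $r$ is $2$-Lipschitz and $r\le2d$. Let $\Sigma:=\{x\notin C:r(x)=0\}$. The set $A:=C\cup\Sigma$ is closed.

On $X\setminus A$ define
$$\lambda_j:=\varepsilon\log\max\Big\{1,\frac{a_j}{r+\sqrt r}\Big\},\qquad \nu_j:=\min\Big\{\lambda_j-3,\ 2-\max_{l<j}\lambda_l\Big\},$$
$$\omega_j:=\min\{1,[\nu_j]_+\},\qquad\tau_j:=\min\{1,[\nu_j-1]_+\},\qquad\tau:=\sum_j\tau_j,$$
where an empty maximum is $0$. At each point at most one $\omega_j$ is nonzero. Indeed, $\nu_l>0$ and $\nu_j>0$ with $l<j$ would give $3<\lambda_l<2$. Moreover,
$$\omega_i>0\Rightarrow a_i>0,\qquad\qquad\tau_i>0\Rightarrow\omega_i=1\text{ and }a_i>e^{4/\varepsilon}r.\tag{7}$$

Write $\varepsilon\log r(x)=m+\alpha$ with $m\in\mathbb Z$ and $0\le\alpha<1$, and put
$$h_j:=(1-\alpha)e_{j,m}+\alpha e_{j,m+1},\qquad h_j^*:=e^*_{j,m}+e^*_{j,m+1},$$
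$$\gamma_j:=(1-\omega_j)h_j+\omega_je_j-\sum_{i\ne j}\omega_ie_i.$$
Thus $\|\gamma_j\|\le2$.

Let $J(x):=\{j:s_j<\rho(x)\}$. For $x\notin A$ and $j\in J(x)$ define the following functions of $y\in Y$, with all parameters evaluated at $x$:
$$\begin{aligned}
q_j^x(y)&:=\inf\{100\|y-k-t\gamma_j\|-t:\ k\in K_{\rho(x)},\ t\ge0\},\\
P^x(y)&:=(1-\tau)\Big(\mathrm d(y,K_{\rho(x)})+2\sum_i\omega_i[q_i^x(y)]_+\Big)-\sum_i\tau_ie_i^*(y),\\
Q_j^x(y)&:=(1-\tau_j)L\,q_j^x(y)-\tau_je_j^*(y).
\end{aligned}$$
By (6) and (7), only indices in $J(x)$ contribute to the sums. All these functions are convex. Finally put
$$G(x):=\rho(x)+24P^x(\pi x),\qquad V_j(x):=\rho(x)+24Q_j^x(\pi x),\qquad W_j(x):=p_j(x)+24P^x(\pi x),$$
and define
$$F(x):=\min\Big\{G(x),\ \inf_{j\in J(x)}\max\{V_j(x),W_j(x)\}\Big\}\quad(x\notin A),\qquad F:=\rho\ \text{ on }A.\tag{8}$$

Since $W_j=G-a_j$, an index with $a_j(x)\le0$ has no effect in (8). By (6), in a neighborhood of any $x_0\notin C$ we may therefore replace $J(x)$ by its fixed subset
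$$J_0:=\{j:s_j<\rho(x_0)/2\}.$$
We do so in all local arguments.

**Step 2. Geometry of the valleys.** Fix $x\notin A$ and $j\in J(x)$, and omit the superscript $x$. Let $y\in Y$ and $r:=\mathrm d(y,K_{\rho(x)})$. For a pair $(k,t)$ in the definition of $q_j$, put $\beta:=\|y-k-t\gamma_j\|$.

The functional $h_j^*+e_j^*$ has norm at most $3$, vanishes on $K_{\rho(x)}$ and equals $1$ at $\gamma_j$. Hence
$$t\le3r+3\beta,\qquad100\beta-t\ge97\beta-3r.\tag{9}$$
The choice $t=0$ gives $q_j(y)\le100r$. By (9), $q_j(y)\ge-3r$, and the infimum is attained at a pair with $t\le9r$. Consequently
$$-r\le P(y)\le201r,\qquad-3Lr\le Q_j(y)\le100Lr.\tag{10}$$
In particular, $P$ and $Q_j$ vanish on $K_{\rho(x)}$. Their Lipschitz constants are at most $201$ and $100L$. Directly from the definition,
$$q_j'(y;\gamma_j)\le-1.\tag{11}$$

Now let $y=\pi x$, so that $r=r(x)>0$. Call $j$ *low* at $x$ if $q_j(y)\le r$. For a minimizing pair of a low index, (9) gives $\beta\le r/24$, and then $r\le\beta+2t$ gives $t\ge23r/48$. Applying the coordinate functionals to $y-k-t\gamma_j$, we obtain for a low index $j$:
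$$h_j^*(y)\ge t-2\beta\ge r/3\qquad\text{if }\omega_j=0,\tag{12}$$
$$|h_l^*(y)|\le2\beta\le r/12\qquad\text{if }l\in J(x),\ l\ne j,\tag{13}$$
$$e_i^*(y)\le\beta-t\le-r/3\qquad\text{if }i\ne j,\ \omega_i=1.\tag{14}$$
Of two distinct indices, at least one has $\omega=0$. So (12) and (13) show that *at most one index is low*. By (10) we also have
$$V_j(x)\ge G(x)+r\qquad\text{if }j\text{ is not low and }\tau_j=0.\tag{15}$$

**Step 3. Dependence on the parameters.** Fix $x_0\notin A$. On a small ball about $x_0$, the functions $\log r$, $\log(r+\sqrt r)$ and $\log\max\{a_j,r+\sqrt r\}$ have Lipschitz constants $O(1/r(x_0))$. Hence $\omega_j,\tau_j,\tau,h_j,\gamma_j$ have Lipschitz constants $O(\varepsilon/r(x_0))$, uniformly in $j$. For the sums over $i$, note that at most two terms enter when two points are compared.

In $P^x(y)$ and $Q_j^x(y)$ these parameters multiply quantities of size $O(r(x_0))$. For $\gamma_j$ this is the bound $t\le9r$ of Step 2. Also, $x\mapsto K_{\rho(x)}$ is $2\varepsilon$-Lipschitz. So if $\Phi$ is $P$ or any $Q_j$ with $j\in J_0$, then
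$$|\Phi^x(y)-\Phi^{x'}(y)|\le O(\varepsilon)\|x-x'\|\tag{16}$$
for $x,x'$ near $x_0$ and $y$ near $\pi x_0$. The neighborhoods do not depend on $j$.

It follows that $G$, $V_j$, $W_j$ and $F$ are $O(1)$-Lipschitz near $x_0$. By (10),
$$|F-\rho|=O(r)\quad\text{on }X\setminus C.\tag{17}$$
Since $r\le2d$, the function $F$ is continuous on $X$. It is therefore $O(1)$-Lipschitz on $X$.

We also obtain
$$\big(x\mapsto\Phi^x(\pi x)\big)^\circ(x_0;v)\le(\Phi^{x_0})'(\pi x_0;\pi v)+O(\varepsilon)\|v\|.\tag{18}$$
Indeed, (16) accounts for the change of the superscript in a difference quotient. By convexity, the remaining quotient of $\Phi^x$ with step $t\le t_0$ is at most the quotient with step $t_0$. Let $x\to x_0$ and then $t_0\downarrow0$.

**Step 4. Descent outside $A$.** We claim that for each $x\notin A$ there is a unit vector $v$ with
$$F^\circ(x;v)<-\sigma-\varepsilon.\tag{19}$$
Put $y:=\pi x$ and $r:=r(x)$, and omit superscripts.

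By (15) and the uniform Lipschitz bounds, only two indices can affect $F$ near $x$: a low index, and an index $i$ with $\tau_i(x)>0$. For the latter, (7) and (10) give $W_i(x)<V_i(x)$. Thus near $x$ the function $F$ is built from at most four functions by minima and maxima.

Call one of these functions *active* if its value at $x$ is $F(x)$. By the rule for finite maxima and minima [8], $F^\circ(x;v)$ is at most the largest Clarke derivative of an active function. We estimate these derivatives by (18). Every $w\in Y$ has a preimage under $\pi$ of norm at most $2\|w\|$, which we call a lift.

*Case 1: $\tau_i>0$ for some $i$, and no other index is low.* Here $F=\min\{G,V_i\}$ near $x$, and $\gamma_i=e_i$. By (11), $Q_i'(y;e_i)\le-1$.

Suppose that $G$ is active. If $\tau=1$, then $P=-e_i^*$. If $\tau<1$, then $P(y)\le Q_i(y)$ gives $r+2[q_i(y)]_+\le Lq_i(y)$, so $q_i(y)>0$. In both situations
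$$P'(y;e_i)\le(1-\tau)(1-2)-\tau=-1.$$
A lift $v$ of $e_i$ therefore satisfies $\|v\|\le2$ and $F^\circ(x;v)\le4-24+O(\varepsilon)$.

Outside Case 1 we have
$$P(y)\ge r/3.\tag{20}$$
This is clear if $\tau=0$. If $\tau_i>0$, there is a low index $j\ne i$, and (14) gives (20). In that situation $i$ is not low, so $Q_i(y)\ge P(y)$, that is, $V_i(x)\ge G(x)$. Note also that outside Case 1 a low index $j$ has $\tau_j=0$.

*Case 2: Case 1 does not hold, and no low index $j$ satisfies $F(x)=V_j(x)<G(x)$.* Every active function is then the sum of a $2$-Lipschitz function and a term $24\Phi$ with $\Phi(y)\ge r/3$.

Let $k$ be a point of $K_{\rho(x)}$ nearest to $y$, and put $w:=(k-y)/r$. Since $\Phi$ is convex and $\Phi(k)=0$, we have $\Phi'(y;w)\le-1/3$. A lift $v$ of $w$ satisfies $\|v\|\le2$ and $F^\circ(x;v)\le4-8+O(\varepsilon)$.

*Case 3: Case 1 does not hold, and $F(x)=V_j(x)<G(x)$ for the low index $j$.* Only $V_j$ and $W_j$ can be active, and $0\le W_j(x)\le V_j(x)$. Put $\ell:=\|c_j-x\|$ and $u:=(c_j-x)/\ell$. Since $\rho(x)\le2\ell$,
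$$24Q_j(y)\ge-2\ell,\qquad\mathrm d(\pi c_j,K_{\rho(x)})\le2\varepsilon\ell.$$
Convexity gives $\Phi'(y;\pi u)\le(\Phi(\pi c_j)-\Phi(y))/\ell$. Together with (10) and (20), this yields
$$P'(y;\pi u)\le O(\varepsilon),\qquad24Q_j'(y;\pi u)\le2+O(\varepsilon).$$

Let $\tilde v$ be a lift of $\gamma_j$ and $v:=u+\tilde v/L$, so that $\|v\|\le1+4/L$. We have $Q_j'(y;\gamma_j)\le-L$, $P'(y;\gamma_j)\le402$ and $p_j^\circ(x;u)=-\theta$. By sublinearity,
$$V_j^\circ(x;v)\le2\|v\|+2-24+O(\varepsilon),$$
$$W_j^\circ(x;v)\le-\theta+\frac{4+24\cdot402}{L}+O(\varepsilon)\le-\theta+\frac{10^4}{L}+O(\varepsilon).$$

In each of the three cases, normalizing $v$ and using (5) gives (19) for small $\varepsilon$.

**Step 5. Differentiability on $\Sigma$.** Let $x\in\Sigma$, and let $i$ be the least index with $a_i(x)>0$. We claim that $F$ is Gâteaux differentiable at $x$, with
$$F'(x)=\rho'(x)-24\,e_i^*\circ\pi.\tag{21}$$
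Since $\|e_i^*\circ\pi\|_*=1$, this implies $\|F'(x)\|_*\ge22$.

Fix a unit vector $w\in X$. For small $t>0$ put $x_t:=x+tw$, $r_t:=r(x_t)\le2t$, and
$$\Delta_t:=F(x_t)-\rho(x_t)+24e_i^*(\pi x_t).$$
As $F(x)=\rho(x)$ and $e_i^*(\pi x)=0$, we must show that $\Delta_t=o(t)$. By (17) and Lemma 2.3(b), $\Delta_t=O(r_t)$. It is thus enough to consider those $t$ for which $r_t\ge9t^2$.

For such $t$ and $l<i$ we have $a_l(x_t)\le3t\le\sqrt{r_t}$, so $\lambda_l(x_t)=0$. On the other hand, $\lambda_i(x_t)\to\infty$. Hence $\omega_i=\tau_i=1$ at $x_t$ for small $t$, and
$$G(x_t)=V_i(x_t)=\rho(x_t)-24e_i^*(\pi x_t).$$

By (15), $\Delta_t=0$ unless some $j\in J_0\setminus\{i\}$ is low at $x_t$. In that event $\omega_j(x_t)=0$. The functional $h_j^*$ attached to $x_t$ vanishes at $\pi x\in K_{\rho(x)}$, so (12) gives
$$r_t\le3h_j^*(\pi x_t)=3t\,(e^*_{j,m}+e^*_{j,m+1})(\pi w),\qquad m\le\varepsilon\log(2t).$$
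By Lemma 2.3(c), the right-hand side is $o(t)$ uniformly in $j$. This proves (21).

**Step 6. Size of $F$ and smoothing.** Outside $A$, formula (8) gives $F(x)\ge\theta d(x)+24P^x(\pi x)$. If $\tau=0$, the last term is nonnegative. Otherwise (7) and (10) give $P^x(\pi x)\ge-r(x)\ge-e^{-4/\varepsilon}\rho(x)$. Since $F=\rho$ on $A$, it follows that
$$F\ge(\theta-O(\varepsilon))\,d\quad\text{on }X.$$
For $x\in T\setminus C$ we have $\pi x\in K$, so $r(x)\le\varepsilon\rho(x)$. By (17),
$$F\le(1+O(\varepsilon))\,d\quad\text{on }T.$$

By (19), Lemma 2.2 applies to $F$ and $A$ with $\sigma+\varepsilon$ in place of $\sigma$. The resulting function $\tilde f$ is $O(1)$-Lipschitz, vanishes on $C$, and satisfies $|\tilde f-F|\le\varepsilon d$. Outside $A$ it has a Gâteaux derivative of norm at least $\sigma$. By the quadratic bound in (3), it has the derivative (21) at each point of $\Sigma$.

Since $\theta>\sigma$ and $1/\sigma<1+\eta$, the function $f:=\tilde f/\sigma$ satisfies (i)–(iii) for small $\varepsilon$. □

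**Remarks.**

(a) Property (ii) holds at every point outside $C$, with no exceptional set. Since $f$ is Lipschitz, its Gâteaux derivatives are Hadamard derivatives.

(b) The function $f$ satisfies (1) with $\phi\equiv1$ for the Michel–Penot subdifferential. If $C$ is a Cantor set, it is not a retract of any neighborhood of itself. So even near $C$, the solution supplied by the error bound cannot be chosen continuously.

(c) The constant $M$ is independent of the space and of the geometry of $C$.

## 3 Necessary Conditions

The next theorem shows that Theorem 2.1 needs some hypothesis on $C$, and that (iii) cannot in general hold on all of $X$.

**Theorem 3.1.** *Let $C$ be a nonempty closed subset of a Banach space $X$. Let $f:X\to\mathbb R_+$ be locally Lipschitz with zero set $C$, and Gâteaux differentiable with $\|f'\|_*\ge1$ outside $C$. Suppose that $f\le M\,\mathrm d(\cdot,C)$.*

*(a) The set $X\setminus C$ has no bounded component.*

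*(b) If $X$ is a Hilbert space and $x=\sum_i\alpha_ic_i\notin C$ is a convex combination of points of $C$, then*
$$M^2\ge1+\frac{\mathrm d(x,C)^2}{\sum_i\alpha_i\|c_i-x\|^2}.\tag{22}$$

*Proof.* Let $B$ be a closed bounded set, $x\in B\setminus C$ and $0<\theta<1$. Ekeland's principle [11], applied to $-f$ on $B$, gives $x'\in B$ with
$$f(x')\ge f(x)+\theta\|x'-x\|,\qquad f(z)\le f(x')+\theta\|z-x'\|\quad\forall\,z\in B.$$
The first inequality shows that $x'\notin C$. The second then shows that $x'$ is not interior to $B$, since otherwise $\|f'(x')\|_*\le\theta$. If $B$ is the closure of a bounded component of $X\setminus C$, no such point exists. This proves (a).

For (b), take $B=\mathbb B(x,R)$, so that $\|x'-x\|=R$. Put $V:=\sum_i\alpha_i\|c_i-x\|^2$. Then
$$\mathrm d(x',C)^2\le\sum_i\alpha_i\|x'-c_i\|^2=R^2+V.$$
By (2), $f(x)\ge\mathrm d(x,C)$. Letting $\theta\uparrow1$, we get $M\sqrt{R^2+V}\ge\mathrm d(x,C)+R$. The choice $R=V/\mathrm d(x,C)$ gives (22). □

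Thus the unit sphere of $X$ cannot occur as $C$. In a Hilbert space, every nonconvex $C$ forces $M$ to stay away from $1$, and a two-point set forces $M\ge\sqrt2$.

## 4 Nonlinear Error Bounds

In this section and the next, $X$ is an infinite-dimensional separable Banach space.

**Theorem 4.1.** *Let $C$, $T$, $\eta$ and $M$ be as in Theorem 2.1, and let $\phi$ and $\Psi$ be as in Section 1. There is a locally Lipschitz function $g:X\to\mathbb R_+$ with zero set $C$, Gâteaux differentiable outside $C$, such that*
$$\|g'(x)\|_*\ge\phi(\mathrm d(x,C))\qquad\forall\,x\notin C,\tag{23}$$
$$\Psi(\mathrm d(x,C))\le g(x)\le\Psi(M\,\mathrm d(x,C))\qquad\forall\,x\in X,\tag{24}$$
$$g(x)\le\Psi((1+\eta)\,\mathrm d(x,C))\qquad\forall\,x\in T.\tag{25}$$
*If $\phi(0)=0$, then $g$ is Gâteaux differentiable everywhere and $g'=0$ on $C$.*

*Proof.* Put $g:=\Psi\circ f$ with $f$ from Theorem 2.1. Outside $C$ we have $g'=\phi(f)f'$, and (23)–(25) follow by monotonicity. If $\phi(0)=0$ and $\bar x\in C$, then $0\le g(x)\le\Psi(M\|x-\bar x\|)=o(\|x-\bar x\|)$. □

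Hence knowledge of the set $C$ does not improve (2) at any point.

**Corollary 4.2.** *Let $C$ be nonempty, closed and thin. Let $\mathcal G$ be the class of locally Lipschitz functions $g\ge0$ with zero set $C$ that are Gâteaux differentiable outside $C$ and satisfy (23). Then*
$$\inf_{g\in\mathcal G}g(x)=\int_0^{\mathrm d(x,C)}\phi(s)\,ds\qquad\forall\,x\in X.$$

*Proof.* The inequality $\ge$ is (2). For the reverse inequality, take $T:=C\cup\{x\}$ in Theorem 4.1 and let $\eta\downarrow0$. □

In [18, Section 3] the criterion is shown to be necessary for convex functions. For thin solution sets, convexity is not needed if the criterion is applied to a differentiable minorant.

**Corollary 4.3.** *Let $h:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, let $S:=\{x:h(x)\le0\}$ be nonempty and thin, and let $\kappa>0$. The following are equivalent.*

*(a) There is $a>0$ with $a\,\mathrm d(\cdot,S)^{\kappa+1}\le[h]_+$ on $X$.*

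*(b) There are $\mu>0$ and a locally Lipschitz, everywhere Gâteaux differentiable function $g$ with zero set $S$ such that $0\le g\le[h]_+$ and $\|g'\|_*\ge\mu\,\mathrm d(\cdot,S)^\kappa$ on $X$.*

*Proof.* By (2), (b) implies (a). Conversely, apply Theorem 4.1 with $C=T=S$ and $\phi(t)=\mu t^\kappa$, where $\mu:=a(\kappa+1)M^{-\kappa-1}$. Then (24) gives $g\le[h]_+$. □

## 5 Stationary Sets and Weak Sharp Minima

Let $U:=\{x:g'(x)=0\}$. In [18, Section 4], calmness of order $\kappa$ of the inverse subdifferential, with modulus $\tau$, leads to the bound
$$\mathrm d(x,U)^{\kappa+1}\le b\,[g(x)-\inf g]\tag{26}$$
with $b=\tau(\kappa+1)^{\kappa+1}/\kappa^\kappa$. When the calmness inequality is global and $U$ is the set of minimizers, (2) lowers the constant to $\tau(\kappa+1)$. Every nonempty closed thin set occurs in this way, and for none of them can the constant be lowered further.

**Corollary 5.1.** *Let $C$ be closed and thin, $\bar x\in C$, $\kappa>0$, $\tau>0$ and $0<b<\tau(\kappa+1)$. There is a locally Lipschitz, everywhere Gâteaux differentiable function $g$ whose stationary set and set of minimizers both equal $C$, such that*
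$$\mathrm d(x,U)^\kappa\le\tau\|g'(x)\|_*\qquad\forall\,x\in X,$$
*while (26) fails in every neighborhood of $\bar x$.*

*Proof.* Choose $x_n\to\bar x$ with $x_n\notin C$. Apply Theorem 4.1 with $T:=C\cup\{x_n:n\ge1\}$, $\phi(t):=t^\kappa/\tau$, and $\eta$ so small that $b(1+\eta)^{\kappa+1}<\tau(\kappa+1)$. By (25), inequality (26) fails at each $x_n$. □

For weak sharp minima of order two, the construction also gives the Polyak–Łojasiewicz inequality.

**Corollary 5.2.** *For every nonempty closed thin set $C\subset X$ there is a locally Lipschitz, everywhere Gâteaux differentiable function $g$ such that*
$$\tfrac12\mathrm d(x,C)^2\le g(x)\le\tfrac12M^2\mathrm d(x,C)^2,\qquad\|g'(x)\|_*^2\ge2\,[g(x)-\inf g]\qquad\forall\,x\in X,$$
*where $M$ is an absolute constant. Every nonempty Polish space is homeomorphic to the set of minimizers of such a function on $\ell_2$.*

*Proof.* Take $g:=f^2/2$ with $f$ from Theorem 2.1 and $\eta=1/2$. Then $\inf g=0$, and $\|g'\|_*=f\|f'\|_*\ge f$ outside $C$.

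Every Polish space is homeomorphic to a closed subset of $\mathbb R^{\mathbb N}$ [15, Theorem 4.17], and $\mathbb R^{\mathbb N}$ is homeomorphic to $\ell_2$ [1]. Identifying $\ell_2$ with the subspace of sequences whose odd coordinates vanish makes this closed set thin. □

For example, let $C$ consist of two points. Then $g$ is coercive and has exactly two stationary points, both strict minimizers. Every sequence with $\|g'(x_n)\|_*\to0$ has a subsequence converging to one of them. So there is not even a Palais–Smale sequence at the mountain pass level between the two minimizers.

## 6 Conclusion

For locally Lipschitz Gâteaux differentiable functions on an infinite-dimensional separable Banach space, the criterion of [18] puts no restriction on a nonempty compact solution set, stationary set or set of minimizers. The retraction available for $C^1$ functions and for the Clarke subdifferential is lost. The numerical bound improves exactly to (2), for every nonempty closed thin set and at every point.

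We have not characterized all the closed sets that can occur. Thinness is sufficient and Theorem 3.1 gives necessary conditions, but arbitrary closed subsets of a hyperplane, for example, are not covered. The construction uses infinitely many independent directions and does not address finite-dimensional spaces or Fréchet differentiable functions.
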